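\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bpi}{\boldsymbol\pi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}

\title{A threshold for generic identifiability of reversible models of\\ molecular evolution with discrete and Gamma rate classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate variation across sites is commonly modelled by mixing invariable sites, freely varying rates and Gamma distributions. We determine how many such classes a time-reversible model can carry. Let $d$ be the number of numerical parameters other than the state frequencies and the eigenvectors of the rate matrix, and let $D$ be the dimension of the affine span of the model when those two are held fixed. On every binary tree, the tree and the numerical parameters are generically identifiable if $d<D$, and the numerical parameters are not if $d>D$. The same rule holds when only the distributions of $q$ taxa at a time are used, for any $q\ge2$. (If the rate matrix has a single non-zero eigenvalue we require four taxa and $q\ge3$, and for the 2-state symmetric model five taxa and $q\ge4$.) For the general time-reversible (GTR) model on four or more taxa, $d<D$ is necessary and sufficient: when it fails, the tree topology is unidentifiable on a set of positive measure. For example, the GTR model for DNA with $m$ free rates is generically identifiable on three taxa exactly when $m\le16$, and on four taxa exactly when $m\le100$. The proof rests on Ax's functional transcendence theorem.
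\end{abstract}

\section{Introduction}

The sites of a gene do not all evolve at the same speed. Phylogenetic models allow for this by drawing a rate for each site from a distribution $\mu$, and running one reversible Markov process along the tree at that rate. The distribution $\mu$ is estimated together with the tree. Standard ingredients for it are a Gamma distribution ($+\Gamma$), a class of invariable sites ($+$I), finitely many rates with unconstrained values and weights (the \emph{free-rate} model \cite{Yang95,Soub}), and a mixture of several Gamma distributions \cite{MFP}. The last two can approximate any $\mu$, and in practice classes are added for as long as a model selection criterion improves. One therefore needs to know how many classes can be added before the model ceases to be identifiable.

The two ends of this range have been studied. Steel, Sz\'ekely and Hendy \cite{SSH} showed that if $\mu$ is unrestricted, different trees can give the same distribution under the 2-state symmetric model; see \cite{EW} for a related failure concerning edge lengths. At the other end, Allman, An\'e and Rhodes \cite{AAR} proved that GTR+$\Gamma$ is identifiable from triples of taxa, generically for any number of states and at all parameters for DNA. Identification from pairs of taxa was examined by Steel \cite{Steel09} and by Wu and Susko \cite{WS}. Chai and Housworth \cite{CH} treated GTR+$\Gamma$+I, repairing an argument of Rogers \cite{Rog}. These positive results use the shape of a particular family of moment generating functions with one or two parameters.

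Less is known in between. Allman and Rhodes \cite{AR06} proved generic identifiability of the topology when there are fewer rate classes than states, so for at most three classes in the case of DNA. Exponentially many classes are allowed on large trees by Rhodes and Sullivant \cite{RS} for the general Markov model, and by Kagy and Sullivant \cite{KS} for several equivariant models; profile mixtures are treated in \cite{YAR}. In those three works, mixtures whose classes differ only by a rate form a set of measure zero, so their generic conclusions do not apply to rate variation. Mossel and Roch \cite{MR} allow non-parametric $\mu$ and identify the topology, but only on sufficiently large trees with edge lengths bounded above and below.

\medskip

In this paper we locate the boundary. We allow $\mu$ to have $m\ge1$ classes of variable sites, of which $g$ are Gamma distributions and $m-g$ are point masses, together with $\iota\in\{0,1\}$ classes of invariable sites. All weights, rates, shapes and scales are unknown. The data are the joint distributions of all sets of $q$ taxa out of $n$; thus $q=n$ gives the full distribution.

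The state frequencies and the eigenspaces of the rate matrix $Q$ can be read from a single pair of taxa \cite{AAR}. We therefore first hold them fixed, and let the eigenvalues range over a linear space of dimension $\ell$. We call this a \emph{substitution family}. For instance, $\ell=1$ for a known matrix such as Jukes--Cantor or an empirical amino acid matrix, $\ell=2$ for the Kimura 2-parameter and HKY models, and $\ell=\kappa-1$ for the $\kappa$-state GTR model. On a binary tree the number of remaining parameters is
\begin{equation}\label{eq:d}
d=2n+\ell+2m+g+\iota-6 .
\end{equation}
Let $D(T)$ be the dimension of the affine space spanned by the data that the substitution family produces on the tree $T$. It does not depend on $m$, $g$ or $\iota$. We assume throughout:

\begin{itemize}
\item[(A)] $n\ge3$ and $2\le q\le n$. If every matrix in the family has just one distinct non-zero eigenvalue, then $n\ge4$ and $q\ge3$. For the 2-state symmetric model, $n\ge5$ and $q\ge4$.
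\end{itemize}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix any substitution family and any $m,g,\iota$. Assume {\rm(A)}, and let $T$ be a binary tree.
\begin{enumerate}
\item[(i)] If $d<D(T)$, then for generic parameters on $T$ the $q$-taxon distributions determine the tree, its edge lengths, $Q$, and the parameters of $\mu$ up to the order of the classes.
\item[(ii)] If $d>D(T)$, then a generic parameter on $T$ lies on a manifold of dimension $d-D(T)$ along which the $q$-taxon distributions are constant.
\end{enumerate}
\end{theorem}

Here `generic' means outside a set of Lebesgue measure zero. Only the true parameter in (i) is required to be generic. It is compared with all parameters of the same model on all trees, including those with vanishing weights or edge lengths.

For the GTR model the threshold is explicit, and the topology is lost at exactly the same point as the numerical parameters.

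\begin{theorem}\label{thm:gtr}
Consider the $\kappa$-state GTR model, with unknown state frequencies and rate matrix, and with rate classes as above. Let $n\ge3$ and $2\le q\le n$; if $\kappa=2$, let $n\ge4$ and $q\ge3$. Put
\[
d=2n+\kappa+2m+g+\iota-7,\qquad
D=\binom n2(\kappa-1)+\sum_{j=3}^q\binom nj(\kappa-1)^j .
\]
If $d<D$, the tree and all numerical parameters are identifiable from the $q$-taxon distributions for generic parameters on every binary tree. If $d>D$, generic numerical parameters are not identifiable. If $n\ge4$ and $d\ge D$, the topology is not identifiable on a set of parameters of positive measure.
\end{theorem}

For DNA with $m$ free rates ($\kappa=4$, $g=\iota=0$), the largest $m$ with $d<D$ is as follows.
\begin{center}
\begin{tabular}{l|rrrr}
 & $n=3$ & $n=4$ & $n=5$ & $n=6$\\\hline
pairs of taxa & 2 & 6 & 11 & 17\\
triples of taxa & 16 & 60 & 146 & 287\\
full distribution & 16 & 100 & 470 & 1988
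\end{tabular}
\end{center}
Similarly, a mixture of $m$ Gamma distributions is generically identifiable on four taxa exactly when $m\le67$. The case $m=g=1$ recovers, for $\kappa\ge3$, the generic statements known for GTR+$\Gamma$ and GTR+$\Gamma$+I. It does not recover statements about all parameters.

\medskip

That the dimension of the span limits the number of classes is a familiar observation; see, for example, \cite{CFK}. The difficulty is the converse, since even a map with injective differential may cover its image more than once. Our parameterization is built from exponentials and logarithms. Using Ax's theorem \cite{Ax}, we show that one spare dimension forces any second parameterization of an open piece of the model to be built from the \emph{same} exponentials and logarithms. The classes can then be matched one at a time.

The count of transcendence degrees is of a kind standard in the theory of exponential fields \cite{Kirby}, and Ax's theorem has recently been applied to the modes of Gaussian mixtures \cite{AmR}. Our rank computation borrows the classical argument, due to Palatini and Terracini, that secant varieties of curves have the expected dimension \cite{Zak}. For mixtures along a single known algebraic curve, uniqueness below the threshold is known \cite{CC}. Here the curve is transcendental and is itself unknown.

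Section \ref{sec:prelim} sets up the model and its coordinates. Section \ref{sec:alg} collects the algebraic facts we need about trees, and Section \ref{sec:trans} contains the transcendence argument. Theorem \ref{thm:main} is proved in Section \ref{sec:gen} and Theorem \ref{thm:gtr} in Section \ref{sec:non}. Section \ref{sec:open} lists some questions that we leave unanswered.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

A \emph{substitution family} on $\kappa\ge2$ states is a triple $(\bpi,U,\Lambda)$. Here $\bpi$ is a positive probability vector, $U$ is a real $\kappa\times\kappa$ matrix with first column $\mathbf 1$ and $U^T\diag(\bpi)U=I$, and $\Lambda$ is an $\ell$-dimensional linear space of vectors $\lambda=(0,\lambda_2,\dots,\lambda_\kappa)$. The rate matrices of the family are those matrices
\[
Q=U\diag(\lambda)U^{-1},\qquad \lambda\in\Lambda,
\]
whose off-diagonal entries are positive. We assume that there is at least one. For these matrices $\lambda_i<0$ when $i>1$. We regard the $\lambda_i$ as linear forms on $\Lambda$, and let $\kappa_0\ge\ell$ be the number of distinct forms among $\lambda_2,\dots,\lambda_\kappa$. The special cases in (A) are those with $\kappa_0=1$.

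A tree $T$ is unrooted, has $n$ labelled leaves, and has no vertex of degree two. Its edges $e\in E$ have lengths $t_e>0$, and $t_{ab}$ denotes the distance between taxa $a$ and $b$. At a site of rate $r$, the process is stationary with transition matrix $\exp(rt_eQ)$ on $e$. The rate is drawn from
\[
\mu=w_0\delta_0+\sum_{c=1}^m w_c\mu_c ,
\]
where the first term is present only if $\iota=1$, and the weights are positive with sum 1. For $g$ of the classes, $\mu_c$ is the Gamma distribution with shape $\alpha_c>0$ and scale $r_c>0$. For the others, called \emph{atoms}, $\mu_c$ is the point mass at $r_c>0$. We normalize $\mu$ to have mean 1, and $\diag(\bpi)Q$ to have trace $-1$. A \emph{degenerate} parameter is one in which some weights, or some but not all edge lengths, are allowed to be zero.

Write
\[
z=t\otimes\lambda,\qquad y=r\otimes z,\qquad r=(r_1,\dots,r_m).
\]
The distribution depends only on $\theta=(y,\alpha,w)$, and the normalizations recover $r$, $t$ and $\lambda$ from $\theta$. We take $\theta$ as the parameter and rescale the factors of $y$ whenever convenient. The tensors $z$ form a cone of dimension
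\[
p=|E|+\ell-1 .
\]
The parameter space $\Theta_T$ is a connected real analytic manifold of dimension $d_T=p+2m+g+\iota-2$. For binary $T$ this is the number $d$ of \eqref{eq:d}.

\subsection{Diagonalization}

We use the eigenvector coordinates of \cite{AAR}, extended to any number of taxa as in \cite{CHT}. For $I=(i_1,\dots,i_n)$, let $P_I$ be the expectation of $\prod_aU_{j_ai_a}$, where $j_a$ is the state at taxon $a$. The \emph{support} of $I$ is $\{a:i_a>1\}$. Knowing the $q$-taxon distributions is equivalent to knowing the vector
\[
P=\Phi_T(\theta)=(P_I)_{|\operatorname{supp}I|\le q}.
\]
The coordinate with empty support equals 1. We call this coordinate the \emph{mass}.

Let $\nu_{i_1\cdots i_k}=\sum_l\pi_lU_{li_1}\cdots U_{li_k}$. Substitute $\exp(t_eQ)=U\diag(e^{t_e\lambda_i})U^T\diag(\bpi)$ on each edge and sum over the state at each vertex. For a site of rate 1 this gives
\begin{equation}\label{eq:spec}
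P_I=\sum_h\Big(\prod_v\nu_{h(v)}\Big)\exp\Big(\sum_et_e\lambda_{h(e)}\Big).
\end{equation}
The sum is over maps $h:E\to\{1,\dots,\kappa\}$ that agree with $I$ on the pendant edges, $v$ runs over internal vertices, and $h(v)$ lists the labels of the edges at $v$. Collecting equal exponents, we write this vector as
\[
f(z)=\sum_{s\in S}e^{s(z)}A_s ,
\]
where $S$ is a set of distinct linear forms on $\R^E\otimes\Lambda$ and the $A_s$ are non-zero constant vectors. Their span $H$ has dimension $D(T)+1$. The $A_s$ with $s\ne0$ span the hyperplane $H_0\subset H$ of vectors of mass zero. Averaging over rates gives
\begin{equation}\label{eq:mix}
P=\sum_cw_cf_c,\qquad f_c=\sum_{s\in S}x_{cs}A_s,\qquad
x_{cs}=\begin{cases}e^{r_cs(z)}&\text{for an atom,}\\ (1-r_cs(z))^{-\alpha_c}&\text{for a Gamma class,}\end{cases}
\end{equation}
and $f_0=f(0)$ for the invariable class. The vector $f_0$ is the same for all trees.

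Call $z$ \emph{separating} if the numbers $s(z)$, $s\in S$, are distinct. A generic $z$ is separating.

\begin{lemma}\label{lem:span}
Fix a separating $z$, a class $c\ge1$ and, if it is a Gamma class, its shape. The curve $r_c\mapsto f_c$ spans $H$ on every interval. Consequently:
\begin{enumerate}
\item[(a)] The image under $\Phi_T$ of any non-empty open set spans $H$.
\item[(b)] For any subspace $H'\subset H$ there is an $r_c>0$ such that adjoining $f_c$ and $\partial f_c/\partial r_c$ to $H'$ either raises its dimension by two or gives $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$th Taylor coefficient of $x_{cs}$ at $r_c=0$ is $s(z)^j$ times a non-zero number independent of $s$. By the Vandermonde determinant, these analytic functions are linearly independent. This proves the first statement, and (a) follows on varying $w$ and $r_1$. For (b), suppose $H'$ has codimension at least two; the other cases are clear. If $f_c$ and its derivative were always dependent modulo $H'$, the image of the curve in $H/H'$ would stay in one line on some interval. It would then fail to span.
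\end{proof}

\subsection{Simple coordinates}

Some coordinates in \eqref{eq:spec} consist of a single exponential. We use three kinds, subject to the support having size at most $q$:
\begin{itemize}
\item a pair $a,b$ carrying the same label $i>1$, with exponent $\lambda_it_{ab}$;
\item a triple carrying labels $i,j,k>1$ with $\nu_{ijk}\ne0$, with exponent $\lambda_it_1+\lambda_jt_2+\lambda_kt_3$, where $t_1,t_2,t_3$ are the legs of the induced 3-taxon tree;
\item in the 2-state symmetric model, any non-empty support of even size, with exponent $\lambda_2$ times the total length of the edges that cut the support into two odd parts.
\end{itemize}
Triples of the second kind exist for every model except the 2-state symmetric one. For $\kappa\ge3$ this is proved in \cite[Section 3]{AAR}, and for $\kappa=2$ one has $\nu_{222}=\pm(\pi_2-\pi_1)/\sqrt{\pi_1\pi_2}$.

Among these indices keep one for each list of forms $(\lambda_{i_1},\dots,\lambda_{i_n})$. Call the resulting set $J$, and call its coordinates \emph{simple}. The set $J$ does not depend on the tree. The exponents $s_I$, $I\in J$, are distinct and non-zero, as their coefficients on the pendant edges show. We divide each simple coordinate by its constant factor, so that $f(z)_I=e^{s_I(z)}$. Put
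\[
\sigma(z)=(s_I(z))_{I\in J},\qquad X=\{\sigma(t\otimes\lambda):t\in\R^E,\ \lambda\in\Lambda\}\subset\R^J .
\]

\begin{lemma}\label{lem:J}
For any tree, each form $t_e\lambda_i$, and hence each $s\in S$, is a rational linear combination of the $s_I$. Moreover
\[
\min(D(T),p+4)\le|J|\le D(T).
\]
\end{lemma}

\begin{proof}
Edge lengths are rational combinations of the distances $t_{ab}$ \cite{SS}, which gives the first claim. The upper bound holds because the $s_I$ are distinct and non-zero.

If $q\le3$, or if the model is 2-state symmetric, every coordinate other than the mass is a constant multiple of a simple one. Then $|J|=D(T)$. Otherwise $n\ge q\ge4$, and we use $p+4\le2n+\ell$. If $\kappa_0\ge2$, then
\[
|J|\ge\kappa_0\tbinom n2\ge\kappa_0+2\big(\tbinom n2-1\big)\ge\ell+2n .
\]
If $\kappa_0=1$, then $|J|\ge\binom n2+\binom n3\ge2n+1$.
\end{proof}

In particular $\sigma$ is an injective linear map. Thus $X$ is a copy of the cone of $|E|\times\ell$ matrices of rank at most one. It has dimension $p$, is smooth away from the origin, and is a linear space when $\ell=1$.

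\section{Algebraic arguments}\label{sec:alg}

In this section $T$ is binary. We show that $X$ is not preserved by certain coordinatewise deformations. Products and powers of vectors in $\R^J$ are taken coordinatewise, and $\partial_u$ denotes the derivative in the direction $u$.

Suppose first that $\ell=1$. Each linear relation $\xi\in X^\perp$ among the simple exponents gives a quadratic form
\[
G_\xi(\sigma)=\sum_{I\in J}\xi_I\sigma_I^2
\]
on $X$. Let $\cQ$ be the space of these forms.

\begin{lemma}\label{lem:quad}
Let $\ell=1$. Then $\cQ$ contains three algebraically independent forms. For every non-zero $u\in X$ there are $G,G'\in\cQ$ with $G\,\partial_uG'-G'\,\partial_uG\ne0$.
\end{lemma}

\begin{proof}
Identify $X$ with the space of real edge weights $t$. We verify the first statement together with two others: the forms in $\cQ$ have no common factor, and no non-zero $u$ satisfies $\partial_uG=0$ for all $G\in\cQ$. For the latter it is enough to show that such a $u$ has all pairwise distances zero.

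\emph{Case $\kappa_0\ge2$.} For $\lambda_i\neq\lambda_j$, the relation $\lambda_j(\lambda_it_{ab})-\lambda_i(\lambda_jt_{ab})=0$ shows that $t_{ab}^2\in\cQ$ for every pair. All three statements follow.

\emph{Case $\kappa_0=1$, not 2-state symmetric.} For any three taxa, labelled $1,2,3$, we have the relation
\begin{equation}\label{eq:triple}
\sigma_{12}+\sigma_{13}+\sigma_{23}=2\sigma_{123}.
\end{equation}
It gives a non-zero multiple of the form $t_1t_2+t_1t_3+t_2t_3$ in the three legs. This form has rank three. So it is irreducible, and its derivative along $u$ vanishes only if all three legs vanish on $u$. Different triples give non-proportional forms. Finally, consider the four triples inside a quartet, and set the middle edge of the quartet to zero. The Jacobian matrix of the four forms at $(1,1,1,1)$ has diagonal entries 0 and all other entries 2. It is invertible, so the forms are algebraically independent.

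\emph{The 2-state symmetric case.} An induced quartet $12|34$ gives the relations $\sigma_{12}+\sigma_{34}=\sigma_{1234}$ and $\sigma_{13}+\sigma_{24}=\sigma_{14}+\sigma_{23}$. These yield the forms
\[
t_{12}t_{34}\qquad\text{and}\qquad(t_{14}-t_{13})(t_{23}-t_{13}).
\]
Any five taxa can be labelled so that their induced tree has cherries $12$ and $34$. Then $t_{12}t_{34}$, $t_{12}t_{35}$ and $t_{12}t_{45}$ are algebraically independent, and $t_{12}t_{35}$ is coprime to $t_{15}t_{34}$. A product of two independent linear forms is killed by $\partial_u$ only if both vanish on $u$. Forms of the first type therefore force $t_{12},t_{34},t_{15},t_{25},t_{35},t_{45}$ to vanish on $u$. Forms of the second type, for $12|35$ and $12|45$, do the same for the other four distances.

It remains to deduce the second statement of the lemma. Choose $G$ with $\partial_uG\neq0$. If $G\,\partial_uG'=G'\,\partial_uG$ for all $G'\in\cQ$, then the non-constant polynomial $G/\gcd(G,\partial_uG)$ divides every $G'$, which is impossible.
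\end{proof}

We now allow any $\ell$, and write $T_\sigma X$ for the tangent space of $X$ at $\sigma$.

\begin{lemma}\label{lem:tan}
Let $O$ be a non-empty open subset of $X\setminus\{0\}$, and let $k\in\R^J$.
\begin{enumerate}
\item[(a)] For generic $\sigma\in X$ we have $\sigma^2\notin T_\sigma X$.
\item[(b)] If $\ell\ge2$ and $k\in T_\sigma X$ for all $\sigma\in O$, then $k=0$.
\item[(c)] If $k(\mathbf 1-\sigma)\in T_\sigma X$ for all $\sigma\in O$, then $k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\ell=1$ this says that $\cQ\ne0$. For $\ell\ge2$, the pair coordinates of $\sigma$ form the matrix $a\otimes b$ with $a=(\lambda_i)$ and $b=(t_{12},t_{13},\dots)$. Those of a tangent vector have the form $a\otimes\tilde b+\tilde a\otimes b$. The matrix $a^2\otimes b^2$ has this form only if $a^2$ is proportional to $a$ or $b^2$ to $b$. Generically neither holds.

(b) Regard $k$ as an element of $\R^E\otimes\Lambda$. Tangency at $t\otimes\lambda$ means that $k$ vanishes in $(\R^E/\R t)\otimes(\Lambda/\R\lambda)$. This is a polynomial condition on $(t,\lambda)$, so it holds for all non-zero $t$ and $\lambda$. Since both factors have dimension at least two, each linear functional on either factor kills a non-zero vector. Hence all product functionals vanish on $k$.

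(c) The tangent space does not change when $\sigma$ is rescaled. So both $k$ and $k\sigma$ are tangent at every $\sigma\in O$. If $\ell\ge2$, apply (b). If $\ell=1$, then $k\in X$ and $\partial_kG_\xi=2\sum_I\xi_Ik_I\sigma_I=0$ for all $\xi\in X^\perp$. Lemma \ref{lem:quad} gives $k=0$.
\end{proof}

\section{Transcendence arguments}\label{sec:trans}

\subsection{Ax's theorem and formal derivatives}

Fix a point of $\Theta_T$, and let $\cK$ be the fraction field of the ring of germs of complex-valued analytic functions there. Transcendence degrees are over $\C$ unless stated otherwise. We use the following form of Ax's theorem \cite[Theorem 3]{Ax}.

\smallskip
\noindent\emph{If the germs $u_1,\dots,u_N$ are linearly independent over $\Q$ modulo constants, and their Jacobian matrix has rank $\rho$ over $\cK$, then}
\[
\trdeg\C(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})\ge N+\rho .
\]

Let $\cR=\C(y,\alpha,w)\subset\cK$ be the field of rational functions of the parameters. It has transcendence degree $d_T$ and contains local coordinates $\theta_1,\dots,\theta_{d_T}$. For any finite-dimensional $\Q$-space $V$ of germs, with $e^V=\{e^u:u\in V\}$, we have
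\begin{equation}\label{eq:ax}
\trdeg\cR(V,e^V)\ \ge\ d_T+\dim_\Q(V+\C)/\C .
\end{equation}
To see this, take a basis of $V$ modulo constants and add the functions $\beta_i\theta_i$. The $\beta_i\in\C$ are chosen in turn, avoiding the countably many values that would create a rational dependence. Apply Ax's theorem with $\rho=d_T$, and then discard the $d_T$ generators $e^{\beta_i\theta_i}$.

For a Gamma class $c$ and $s\in S\setminus\{0\}$, put $\eta_{cs}=\log(1-r_cs(z))$. Define three $\Q$-spaces:
\[
V_0=\langle r_cs(z): c\text{ an atom},\ s\in S\rangle,\qquad
V_1=\langle\eta_{cs}\rangle,\qquad V_2=\langle\alpha_c\eta_{cs}\rangle .
\]
From now on $V=V_0+V_1+V_2$. Along a generic ray $\varepsilon y$, the $\eta_{cs}$ have their singularities at distinct values of $\varepsilon$, while the elements of $V_0$ are linear in $\varepsilon$. It follows that the sum is direct, that the listed generators of $V_1$ and $V_2$ are independent, and that $V\cap\C=0$.

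Let $\cF=\cR(V,e^V)$. This field is algebraic over the field generated over $\cR$ by the following $\dim V$ elements:
\begin{equation}\label{eq:basis}
\text{the $\eta_{cs}$ and $x_{cs}$ of the Gamma classes ($s\neq0$), and the exponentials of a basis of $V_0$.}
\end{equation}
By \eqref{eq:ax}, \emph{these elements are algebraically independent over $\cR$}, and $\trdeg\cF=d_T+\dim V$.

For a derivation $\delta$ and $u\in V$, put
\[
\omega_u(\delta)=e^{-u}\delta(e^u)-\delta u .
\]
This is $\Q$-linear in $u$, and it vanishes when $\delta$ is one of the partial derivatives $\partial_i=\partial/\partial\theta_i$. For each linear map $v:V\to\Q$ there is a derivation $\delta_v$ of $\cF$, vanishing on $\cR$, with
\[
\omega_u(\delta_v)=v(u)\quad\text{for all }u\in V .
\]
Indeed, we may prescribe $\delta_v$ freely on the transcendence basis \eqref{eq:basis}, and we do so in such a way that
\begin{equation}\label{eq:k}
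\delta_v\eta_{cs}=-v(\eta_{cs}),\qquad \delta_vx_{cs}=k_{cs}x_{cs},\qquad
k_{cs}=\begin{cases}v(r_cs(z))&\text{for an atom,}\\ \alpha_cv(\eta_{cs})-v(\alpha_c\eta_{cs})&\text{for a Gamma class.}\end{cases}
\end{equation}
Here $k_{c0}=0$. If $v\ne0$, some $k_{cs}$ is non-zero.

\subsection{The rank of the parameterization}

The derivation $\delta_v$ changes exponentials and logarithms without changing their arguments. We show that, when there is a spare dimension, no genuine change of parameters has the same effect on $P$.

We call the model \emph{elementary} if $m=1$, $g=0$ and $\ell=1$. This is the case of a known rate matrix with no rate variation other than, possibly, invariable sites. It will be handled directly in Section \ref{sec:gen}.

\begin{proposition}\label{prop:rank}
\leavevmode
\begin{enumerate}
\item[(i)] For any tree $T$, the differential of $\Phi_T$ has generic rank $\min(d_T,D(T))$.
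\item[(ii)] Suppose $T$ is binary, $d<D(T)$, and the model is not elementary. Then for every $v\ne0$ the vectors $\partial_1P,\dots,\partial_dP,\delta_vP$ are linearly independent over $\cK$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D=D(T)$. We will single out one class, label it 1, and rescale so that $r_1=1$. The vectors in the statement have mass zero, so adjoining $P$ raises their rank by one. The resulting span is that of the columns
\[
f_c\ \ (\text{all }c),\qquad
\frac{\partial f_c}{\partial r_c}\ \ (c\ge2),\qquad
\frac{\partial f_c}{\partial\alpha_c},\qquad
\sum_cw_c\partial_\zeta f_c,\qquad
\sum_cw_c\delta_vf_c .
\]
Here $\zeta$ runs over a basis of the $p$-dimensional tangent space at $z$, and the last column is present only in (ii). All columns lie in $H$. We must show that they have \emph{maximal rank}, meaning the smaller of their number and $D+1$. Specializing variables or passing to a limit cannot increase the rank.

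We make two reductions. First,
\[
\partial f_c/\partial\alpha_c=-\sum_{s\ne0}\eta_{cs}x_{cs}A_s ,
\]
and the $\eta_{cs}$ occur in no other column. By the independence of \eqref{eq:basis}, these columns may be specialized to arbitrary vectors of $H_0$. As $f_1\notin H_0$, each of them raises the rank by one until $H$ is filled. We may therefore omit them.

Second, we will specialize the weights so that a block of columns depends only on $z$ and the first one or two variable classes. Each other variable class then contributes only the pair $f_c,\ \partial f_c/\partial r_c$. By Lemma \ref{lem:span}(b), applied to those classes in turn, it suffices that the block have maximal rank.

\smallskip
\emph{A block with one class.} Put $w_1=1$ and the other weights equal to zero. The block consists of $f_1$, the $\partial_\zeta f_1$, and, when present, $\delta_vf_1$ and $f_0$. Replace $f_0$ by $f_0-f_1$, so that only $f_1$ has non-zero mass. At most $p+2$ other columns remain. By Lemma \ref{lem:J}, it suffices that their simple coordinates form a matrix of full rank.

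Write $\sigma=\sigma(z)$, $x_I=x_{1,s_I}$ and $k=(k_{1,s_I})_{I\in J}$. Divide row $I$ by $x_I\phi_I$, where $\phi_I=1$ for an atom and $\phi_I=\alpha_1/(1-\sigma_I)$ for a Gamma class. The $\partial_\zeta f_1$ become a basis of $T_\sigma X$, and the other two columns become
\[
(k_I/\phi_I)_{I\in J}\qquad\text{and}\qquad\big((x_I^{-1}-1)/\phi_I\big)_{I\in J}.
\]
All columns but the last can be taken to have entries in $\cR$. The functions $1$ and $x_I^{-1}$ are exponentials of distinct elements of $V_0\oplus V_2$, so they are linearly independent over $\cR$. The last column therefore lies in no proper subspace defined over $\cR$. This proves (i). It also proves (ii) whenever some class, taken as class 1, has $k/\phi\notin T_\sigma X$ generically.

Suppose a Gamma class has some $k_{cs}\ne0$, and take it as class 1. If $k\ne0$, apply Lemma \ref{lem:tan}(c) with $\alpha_1$ fixed and generic. If $k=0$, then $\delta_vf_1$ has all simple coordinates zero. It is nevertheless non-zero, because the $x_{1s}$ are linearly independent over $\cR$. The other columns of mass zero number at most $p+1\le D$ and have independent simple coordinates. So the block is again independent.

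We may now assume that $k_{cs}=0$ for all Gamma classes. For an atom $c$, the number $k_{cs}$ is $\Q$-linear in $s$. By Lemma \ref{lem:J}, some atom has $k_c=(k_{c,s_I})_I\ne0$. If $\ell\ge2$ we are done by Lemma \ref{lem:tan}(b). If $\ell=1$ we are done unless $k_c\in X$ for every atom.

\smallskip
\emph{A block with two classes.} In the remaining case $\ell=1$, and $m\ge2$ because the model is not elementary. Identify $z$ with $\sigma(z)$ in the linear space $X$. Put $k_c=0$ for Gamma classes, and choose class 1 with $k_1\ne0$. Lemma \ref{lem:J} gives $k_{cs}=s(k_c)$ for all $s$, so $\delta_vf_c=r_c^{-1}\partial_{k_c}f_c$. Subtracting $\sum_cw_c\partial_{k_1}f_c$ turns the last column into
\[
\sum_{c\ge2}w_c\partial_{u_c}f_c,\qquad u_c=k_c/r_c-k_1 .
\]
For generic $r_2$ the vector $u=u_2$ is non-zero. Set all weights but $w_1,w_2$ to zero, divide this column by $w_2$, and let $w_2\to0$. The block is now
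\begin{equation}\label{eq:block}
f_1,\quad \partial_\zeta f_1,\quad f_2,\quad \partial_zf_2,\quad\partial_uf_2,\quad\text{and $f_0$ if $\iota=1$},
\end{equation}
where $\partial_zf_2=r_2\,\partial f_2/\partial r_2$. We show that these columns are independent. If class 2 is a Gamma class, then $u=-k_1$ is constant, and replacing $r_2$ by $r_2/\alpha_2$ and letting $\alpha_2\to\infty$ turns the block into the one for an atom. So we may assume that both classes are atoms.

For $\tau\in X$ let $e(\tau)=(1,(e^{\tau_I})_{I\in J})$. Keep only the mass and the simple coordinates of \eqref{eq:block}. By the independence of \eqref{eq:basis}, we may substitute arbitrary points $\tau_1,\tau_2\in X$ for $z,r_2z$ inside the exponentials, leaving the directions $z$ and $u$ unchanged. Up to non-zero factors, the columns other than $f_0$ become
\begin{equation}\label{eq:block2}
e(\tau_1),\quad\partial_\zeta e(\tau_1),\quad e(\tau_2),\quad\partial_ze(\tau_2),\quad\partial_ue(\tau_2).
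\end{equation}
Take $\tau_1=0$. The first $p+1$ columns are independent, and are killed by the functionals $(b_0,b)\mapsto\sum_I\xi_I(b_I-b_0)$ with $\xi\in X^\perp$. Applied to $e(\tau)$, these functionals give a vector $h(\tau)$ with components $G_\xi(\tau)/2+O(|\tau|^3)$. By Lemma \ref{lem:quad} and comparison of lowest-order terms, at a generic $\tau_2$ the vectors $h$ and $\partial_uh$ are independent and the differential of $h$ has rank at least three. Hence $h,\partial_uh,\partial_zh$ are independent for some $z$, and so are the $p+4$ columns \eqref{eq:block2}.

Finally let $\iota=1$. Then $D>d\ge p+3$, so $|J|+1\ge p+5$. The vectors $e(\tau)$ span $\R^{1+|J|}$, so some $e(-\tau_0)$ is independent of \eqref{eq:block2}. Multiplying coordinatewise by $e(\tau_0)$ translates $\tau_1$ and $\tau_2$ by $\tau_0$, and turns this extra vector into $e(0)$, which represents $f_0$.
\end{proof}

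\subsection{Two parameterizations use the same exponentials}

\begin{definition}
Let $T,T'$ be binary trees, possibly equal. An \emph{overlap} is an analytic map $\psi:O\to\Theta_{T'}$, defined on a non-empty connected open set $O\subset\Theta_T$, such that $\Phi_T$ is an immersion on $O$ and $\Phi_T=\Phi_{T'}\circ\psi$.
\end{definition}

Both parameter spaces have dimension $d$. So an overlap is locally invertible, and $\Phi_{T'}$ is an immersion on its image. By Lemma \ref{lem:span}(a), $D(T')=D(T)$. We mark objects belonging to $T'$ with a prime, and regard them as functions on $O$ through $\psi$.

\begin{proposition}\label{prop:V}
If $d<D(T)$ and the model is not elementary, then every overlap satisfies $V+\C=V'+\C$.
\end{proposition}

\begin{proof}
Let $W=V\cap(V'+\C)$. The field $\cG=\C(P,W,e^W)$ lies in both $\cF$ and $\cF'$. Applying \eqref{eq:ax} to $V+V'$ gives
\begin{align*}
d+\dim V+\dim V'-\dim W&\le\trdeg\cF\cF'\\
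&\le\trdeg\cF+\trdeg\cF'-\trdeg\cG\\
&=2d+\dim V+\dim V'-\trdeg\cG .
\end{align*}
Thus
\begin{equation}\label{eq:G}
\trdeg\cG\le d+\dim W .
\end{equation}

Suppose $W\ne V$, and choose $v\ne0$ vanishing on $W$. Choose also a basis $u_1,\dots,u_N$ of $W$, and linear maps $v_1,\dots,v_N:V\to\Q$ dual to it. We claim that
\[
\partial_1,\dots,\partial_d,\ \delta_v,\ \delta_{v_1},\dots,\delta_{v_N}
\]
are linearly independent over $\cK$ as derivations $\cG\to\cK$. Given a linear relation, applying $\omega_{u_j}$ shows that the coefficient of $\delta_{v_j}$ is zero. Evaluating what remains on $P$ shows, by Proposition \ref{prop:rank}(ii), that the other coefficients are zero. But the derivations $\cG\to\cK$ over $\C$ form a space of dimension $\trdeg\cG$. This contradicts \eqref{eq:G}.

Hence $V\subset V'+\C$. The reverse inclusion follows by using a local inverse of $\psi$.
\end{proof}

\section{Identifiability for generic parameters}\label{sec:gen}

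\begin{proposition}\label{prop:overlap}
If $d<D(T)$, then for every overlap $T'=T$, and $\psi$ only permutes classes of the same kind.
\end{proposition}

\begin{proof}
By analyticity we may shrink $O$ whenever we wish. It suffices to match the classes, kind by kind, so that matched classes $c$ and $j$ have equal weights, equal shapes, and
\begin{equation}\label{eq:goal}
\sigma(r_cz)=\sigma'(r_j'z').
\end{equation}
Indeed, the pair coordinates then give $r_c\lambda_it_{ab}=r'_j\lambda'_it'_{ab}$. The normalizations force the rates, eigenvalues and distances to agree separately, and the distances determine the tree and its edge lengths \cite{SS}. In Steps 1--5 we assume that the model is not elementary, so that Proposition \ref{prop:V} applies.

\smallskip
\noindent\textbf{Step 1: the classes span the same space.}
The functions in $V'$ determine $y'$ and $\alpha'$, and those in $V$ do not involve $w$. So $(y',\alpha')$ is locally a function of $(y,\alpha)$ alone. The $f_c$ are independent because $\Phi_T$ is an immersion. Varying $w$ in $\sum w_cf_c=\sum w'_jf'_j$ shows that the $f_c$ and the $f'_j$ are two bases of one space $\Pi$, of dimension $m+\iota$.

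\smallskip
\noindent\textbf{Step 2: logarithms come from logarithms.}
We claim that for a primed Gamma class $j$ and $I\in J$,
\begin{equation}\label{eq:logs}
\eta'_{jI}:=\log(1-r'_js'_I(z'))\in V_1+\C .
\end{equation}
Write $\eta'_{jI}=u_I+\text{const}$ with $u_I\in V$, and let $v:V\to\Q$ vanish on $V_1$. By \eqref{eq:k}, $\delta_v$ kills every element of $V$, so $\delta_ve^u=v(u)e^u$ for all $u\in V$. The point $\sigma'=\sigma'(r'_jz')$ has coordinates in $\cF$, and
\[
\delta_v\sigma'=-k(\mathbf 1-\sigma'),\qquad k_I=v(u_I).
\]
Applying $\delta_v$ to the polynomial equations of $X'$ shows that this vector is tangent to $X'$ at $\sigma'$. As $\sigma'$ covers an open subset of $X'$, Lemma \ref{lem:tan}(c) gives $k=0$. Since $v$ was arbitrary, $u_I\in V_1$.

\smallskip
\noindent\textbf{Step 3: changing one class does not move $z'$.}
Let $m\ge2$. Put $\partial^c=\partial/\partial\alpha_c$ for a Gamma class, and $\partial^c=\partial/\partial r_c$ for an atom, with $z$ and all other parameters held fixed. We claim that $z'$ is constant up to scale along $\partial^c$. If $g\ge1$, then $\partial^c$ kills $V_1$, so by \eqref{eq:logs} it fixes $r'_jz'$ for any primed Gamma class $j$. This proves the claim in that case.

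Let $g=0$. By Proposition \ref{prop:V}, each of $y,y'$ is an affine function of the other. Open subsets of the cones of decomposable tensors are Zariski dense in those cones and affinely span the tensor spaces. We therefore obtain an affine isomorphism $M$ carrying one cone onto the other. The origin is the only singular point of either cone, so $M$ is linear.

Fix a generic point of $O$, so that $z$ is separating and Lemma \ref{lem:tan}(a) holds at $\sigma'(z')$. Keep $z$ fixed. The matrices $M(r\otimes z)$, $r\in\R^m$, form an $m$-dimensional linear space of matrices of rank at most one. Such a space has a common right factor or a common left factor. The first alternative is our claim. In the second,
\[
M(r\otimes z)=r'\otimes Nr ,
\]
where $N$ is an injective linear map and $r'$ is the primed rate vector at the chosen point. The entries of $r'$ are positive and distinct. The space $Z=N(\R^m)$ contains $z'$ and consists of decomposable tensors, so $\sigma'(Z)$ is tangent to $X'$ at $\sigma'(z')$. We derive a contradiction by letting all rates tend to zero.

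Let $\Pi(r)$ be the span of the $f(r_cz)$, together with $f_0$ if $\iota=1$. Choose a basis of $H$ in which the coordinates of $\rho\mapsto f(\rho z)$ vanish at $\rho=0$ to orders $0=n_0<n_1<\cdots$. A generalized Vandermonde matrix with exponents $n_0,\dots,n_{m+\iota-1}$ and distinct non-negative nodes is invertible. It follows that, for $r$ with distinct positive entries, $\Pi(\varepsilon r)$ has dimension $m+\iota$ for small $\varepsilon>0$ and converges to the span $\Pi_0$ of the first $m+\iota$ basis vectors. The space $\Pi_0$ contains $f_0$ and does not depend on $r$.

By Step 1 and analytic continuation of minors, $f'(\varepsilon r'_jNr)\in\Pi(\varepsilon r)$ for each $j$ and small $\varepsilon$. Subtract the vectors for $j=1,2$, divide by $\varepsilon$, and pass to the limit. This shows that $\Pi_0$ contains $\partial_\zeta f'(0)$ for all $\zeta\in Z$. These vectors form an $m$-dimensional space of vectors of mass zero. If $\iota=0$ this is impossible, since $\Pi_0$ also contains $f_0$.

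If $\iota=1$, they are exactly the vectors of mass zero in $\Pi_0$. Now take the second divided difference of $\rho\mapsto f'(\rho z')$ at $0,\varepsilon r'_1,\varepsilon r'_2$. In the limit it shows that $\partial_{z'}^2f'(0)\in\Pi_0$. In simple coordinates this says $\sigma'(z')^2\in\sigma'(Z)$, contrary to Lemma \ref{lem:tan}(a).

\smallskip
\noindent\textbf{Step 4: matching the classes.}
Write $f'_j=\sum_cb_{jc}f_c$. Since $f'_0=f_0$, the matrix $(b_{jc})_{j,c\ge1}$ is invertible. If $m\ge2$, differentiation gives
\[
\partial^cf'_j\equiv b_{jc}\,\partial^cf_c\pmod\Pi ,
\]
and $\partial^cf_c\notin\Pi$ because $\Phi_T$ is an immersion. By Step 3, $\partial^cf'_j$ is a combination of the derivatives of $f'_j$ with respect to its own rate and shape. Because $\Phi_{T'}$ is an immersion, these derivatives, taken over all $j$, are independent modulo $\Pi$. Hence for each $c\ge1$ at most one $b_{jc}$ is non-zero. We obtain a bijection $c\leftrightarrow j$ with
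\begin{equation}\label{eq:b}
f'_j-f_0=b\,(f_c-f_0),\qquad b=b_{jc}\ne0 .
\end{equation}
Here we have used that all classes have mass 1; if $\iota=0$ this already gives $b=1$. For $m=1$, equation \eqref{eq:b} follows directly from Step 1.

We show that $b=1$ always. Take two pair coordinates belonging to different pairs of taxa. Let $x_1,x_2$ be their values for $f_c$, and $x'_1,x'_2$ their values for $f'_j$. Then
\[
(x'_1-1)(x_2-1)=(x'_2-1)(x_1-1).
\]
By the independence of \eqref{eq:basis}, this is an identity in the group algebra of $V_0\oplus V_2$ over the field $\cR(e^{V_1})$. In it $x_i=e^{u_i}$ with $u_1,u_2$ independent, and by Proposition \ref{prop:V} each $x'_i$ is a scalar times a single group element. Pass to the quotient group by $\Q u_1$. Its group algebra is a domain in which $x_1=1$ and $x_2\ne1$, so $x'_1$ maps to 1. Thus $x'_1$ is a rational power of $x_1$, and likewise $x'_2$ is a rational power of $x_2$.

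It follows that $b$ is a function of $x_1$ alone and also of $x_2$ alone, so it is constant. An identity $x^\rho-1=b(x-1)$ with $b\ne0$ forces $\rho=b=1$. Therefore $f'_j=f_c$, and the weights agree because the $f_c$ are independent.

\smallskip
\noindent\textbf{Step 5: matched classes have equal parameters.}
If both classes are atoms, \eqref{eq:goal} follows on taking logarithms. Suppose that $c$ is an atom and $j$ a Gamma class. For the two coordinates used above, $\eta'_{j1}=(s_1/s_2)\eta'_{j2}$ with $s_1/s_2\in\cR$. By \eqref{eq:logs}, $\eta'_{j1}$ and $\eta'_{j2}$ are non-constant affine functions of the independent variables $\eta$, with constant coefficients. Comparing coefficients makes $s_1/s_2$ constant, which is false. So atoms are matched with atoms, and by counting, Gamma classes with Gamma classes.

For matched Gamma classes we have $\eta'_{jI}=\rho\,\eta_{c,s_I}$ for all $I\in J$, where $\rho=\alpha_c/\alpha'_j$. Hence $\eta'_{j1}\eta_{c,s_2}=\eta'_{j2}\eta_{c,s_1}$ in the polynomial ring $\C[\eta]$, and unique factorization shows that $\rho$ is constant. Thus $\mathbf 1-(\mathbf 1-\sigma)^\rho\in X'$ for all $\sigma$ in an open subset of $X$. By analytic continuation in $\varepsilon$, the cone $X'$ contains the curve
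\[
\frac{\mathbf 1-(\mathbf 1-\varepsilon\sigma)^\rho}{\rho\varepsilon}=\sigma-\frac{\rho-1}2\,\varepsilon\sigma^2+O(\varepsilon^2).
\]
So an open subset of $X$ lies in $X'$. The two cones have equal dimension, and hence the same tangent spaces there. Consequently $(\rho-1)\sigma^2\in T_\sigma X$, and Lemma \ref{lem:tan}(a) gives $\rho=1$. The shapes agree and \eqref{eq:goal} holds.

\smallskip
\noindent\textbf{Step 6: elementary models.}
Absorb $r_1$ and $r'_1$ into $z$ and $z'$. The simple coordinates give
\[
e^{\sigma'_I}-1=b(e^{\sigma_I}-1),\qquad b=w_1/w'_1,
\]
and we need $b=1$. If $b\ne1$, the function $h(\tau)=\log(1+b(e^\tau-1))$ is strictly convex or strictly concave, with $h(0)=0$. So $\sigma'_I/\sigma_I$ is a strictly monotone function of $\sigma_I$.

If $\kappa_0\ge2$ this is impossible, because two different eigenvalues on the same pair of taxa give the same ratio. If $\kappa_0=1$ and the model is not 2-state symmetric, relation \eqref{eq:triple} holds on both trees. It makes the ratio at $\sigma_{123}$ a weighted average of the ratios at three strictly larger arguments, which is again impossible.

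For the 2-state symmetric model put $\beta_I=e^{\sigma_I}-1$. Each quartet $12|34$ of $T'$ gives
\[
b=\frac{\beta_{1234}-\beta_{12}-\beta_{34}}{\beta_{12}\beta_{34}} .
\]
These analytic functions of $t$, one for each quartet, agree on an open set and hence for all positive $t$. As $n\ge5$, each taxon is missed by some quartet. Their common value therefore depends on no pendant edge length. Letting all pendant lengths tend to infinity gives $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from Proposition \ref{prop:rank}(i) and the constant rank theorem.

For (i), let $\Theta^*_T$ be the open set on which $\Phi_T$ is an immersion. It has full measure by Proposition \ref{prop:rank}(i). Fix a binary tree $T'$; non-binary trees are included among its degenerate parameters. The degenerate parameters form finitely many manifolds of dimension less than $d$. By the area formula, their image and the image of $\Theta_{T'}\setminus\Theta^*_{T'}$ both have $d$-dimensional Hausdorff measure zero. Since $\Phi_T$ is locally bi-Lipschitz on $\Theta_T^*$, only a null set of parameters on $T$ is mapped into these images.

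Cover $\Theta^*_{T'}$ by countably many open sets $O'$, each embedded by $\Phi_{T'}$ as a closed analytic submanifold of some open set $\Omega$. On a connected component $O$ of $\Theta_T^*\cap\Phi_T^{-1}(\Omega)$, the condition $\Phi_T(\theta)\in\Phi_{T'}(O')$ defines an analytic subset. This subset is either null or all of $O$. In the second case $(\Phi_{T'}|_{O'})^{-1}\circ\Phi_T$ is an overlap, and by Proposition \ref{prop:overlap} it is a relabelling of classes. There are countably many choices of $T'$, $O'$ and $O$, so the exceptional parameters form a null set.
\end{proof}

\section{Non-identifiability of the topology}\label{sec:non}

Theorem \ref{thm:main}(ii) concerns numerical parameters on one tree. The topology may survive beyond the threshold if different trees have different spans. This happens for the Jukes--Cantor and Kimura 2-parameter models, where linear invariants identify it under any rate distribution \cite{Lake,SV}. If every tree has the same span as the star tree, however, the topology is lost as soon as $d=D$.

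\begin{proposition}\label{prop:top}
Assume {\rm(A)} and $n\ge4$. Suppose that $D(T)$ has the same value $D$ for the star tree and for all binary trees, as is always the case when $q\le3$. If $d\ge D$, there are two different binary trees whose images share a non-empty open subset of their common affine span. If $d\ge D+n-3$, the images of all binary trees share such a set.
\end{proposition}

\begin{proof}
Contracting edges can only shrink the span, so all trees have the same affine span. The assertion about $q\le3$ holds because then $D(T)=|J|$.

Let $T_0$ be obtained from a binary tree by contracting $j$ internal edges, and suppose $d-j\ge D$. By Proposition \ref{prop:rank}(i), $\Phi_{T_0}$ is a submersion at some point $\theta_0$. On any binary refinement of $T_0$, give the new edges length $\varepsilon$. The resulting map converges to $\Phi_{T_0}$ near $\theta_0$, together with its derivatives, as $\varepsilon\to0$. For small $\varepsilon>0$ its image therefore contains a neighbourhood of $\Phi_{T_0}(\theta_0)$. Taking $j=n-3$ proves the last statement. Taking $j=1$ proves the first when $d>D$.

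Let $d=D$ and $j=1$. Now $\Phi_{T_0}$ is generically an immersion onto a hypersurface. Choose local analytic coordinates $(\xi,\rho)\in\R^{D-1}\times\R$ on the span in which this hypersurface is $\rho=0$. The tree $T_0$ has three binary refinements. For the $i$th, we may use $\xi$ and the length $\varepsilon$ of the new edge as local parameters, and its map becomes
\[
(\xi,\varepsilon)\mapsto(\xi,\rho_i(\xi,\varepsilon)),\qquad\rho_i(\xi,0)=0 .
\]
The generic rank is $D$, so $\rho_i$ is not identically zero. Hence $\rho_i=\varepsilon^{n_i}(c_i(\xi)+O(\varepsilon))$ with $n_i\ge1$ and $c_i\not\equiv0$. At a generic $\xi$ all three $c_i$ are non-zero, and two of them have the same sign. By the intermediate value theorem, the images of those two trees contain a common one-sided neighbourhood of $(\xi,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gtr}]
Take $\Lambda$ to be the whole space $\{\lambda_1=0\}$. Suppose $Q$ has distinct eigenvalues. The data determine $\bpi$, and also the matrix $\int\exp(rt_{ab}Q)\,d\mu(r)$ for each pair of taxa. This matrix has distinct eigenvalues, and any competing rate matrix commutes with it. So every competitor belongs to the same family $(\bpi,U,\Lambda)$. Moreover $(\bpi,U,\lambda)$ are local analytic coordinates on the GTR matrices with distinct eigenvalues. By Fubini's theorem, Theorem \ref{thm:main} and Proposition \ref{prop:top}, it remains to show that $D(T)=D$ for every tree and almost every $(\bpi,U)$.

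A coordinate vanishes if its support has size one, or has size two and carries two different labels. Counting the other coordinates gives $D(T)\le D$. On the star tree, \eqref{eq:spec} reads $P_I=\nu_I\exp(\sum_at_a\lambda_{i_a})$, and the exponents are distinct. Hence equality holds for the star, and so for every tree, provided that $\nu_I\ne0$ whenever $I$ has support of size $j\ge3$.

The matrices $B=\diag(\bpi)^{1/2}U$ are the orthogonal matrices with positive first column. They form an analytic manifold with two components, which are exchanged by changing the sign of the last column. Such a change affects $\nu_I$ only by a sign. So it suffices to show that $\nu_I$ is not identically zero. We have
\[
\nu_I=\sum_lB_{l1}^{\,2-j}\prod_{a\in\operatorname{supp}I}B_{li_a}.
\]
Let $B$ tend to an orthogonal matrix whose $(1,1)$ entry is zero, whose other entries in the first column are positive, and whose other entries in the first row are non-zero. The term $l=1$ is unbounded while the others stay bounded, so $\nu_I\not\equiv0$.
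\end{proof}

\section{Open problems}\label{sec:open}

Theorem \ref{thm:main} does not decide the case $d=D(T)$. Proposition \ref{prop:top} settles it for the GTR model on four or more taxa. We do not know the answer in general on three taxa, or for families whose span depends on the tree. Nor do we claim that the restrictions in (A) for a single non-zero eigenvalue are the weakest possible.

Our proof does not describe the exceptional set. In particular it says nothing about a prescribed lower-dimensional set of rate distributions, such as the discretized Gamma distributions inside the free-rate model. For the same reason it does not cover fitting more classes than are present. It would be useful to know whether a generic mixture with $m$ classes is identifiable among all mixtures with $m'>m$ classes, for every $m'$ below the threshold.

Finally, identifiability does not say how much data is needed. Recovering a mixing distribution from values of its Laplace transform is badly conditioned, and the number of classes that can be estimated from real sequences is likely to be far below the numbers found here. A quantitative form of Proposition \ref{prop:V} might show whether the topology can be estimated stably when the rate distribution cannot.

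\end{document}
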